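# Minimax rates and exact constants for the detection of a periodic signal with unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the detection of a signal with Sobolev smoothness and unknown period, observed at $n$ equispaced points in Gaussian noise. Fromont and Lévy-Leduc bounded the separation rate from above, with an extra logarithmic factor, and asked whether this factor is optimal. For a known variance, we determine the minimax separation rate up to constants, for every radius, every noise level and every bound $\tau_1\in[4/n,1]$ on the period. For a fixed radius and noise level, and when $n\tau_1^{2s}\ge(\log n)^{2s+1}$ with $s$ the smoothness, their $\log n$ has to be replaced by the minimum of $\log n$ and the number of cycles $1/\tau_1$. We then obtain the exact asymptotic constant. This requires that the number of cycles and a signal to noise ratio tend to infinity, and that the relevant harmonics be far fewer than the observations in one cycle. If moreover the number of cycles exceeds an explicit logarithmic threshold, the constant is attained by one test which uses no knowledge of the period, the smoothness, the radius or the variance.

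AMS Classification: Primary 62G10, 62G08; Secondary 62G20.
Key words and phrases: Periodic signal detection, unknown period, minimax separation rates, exact constants, adaptive test.

## 1 Introduction

Suppose that one observes

$$Y_j=f\left(\frac jn\right)+\sigma\varepsilon_j,\qquad j\in\{1,\dots,n\},\tag{1}$$

where the $\varepsilon_j$ are i.i.d. $\mathcal N(0,1)$, and wishes to decide between $f=0$ and a periodic alternative whose shape and period are both unknown. For $s\in\mathbb N^*$, $R>0$ and $\tau_1\le1$, let $\mathcal S(s,R,\tau_1)$ be the set of real functions $f\in\mathcal C^s(\mathbb R)$ which have a period $\tau\in[2/n,\tau_1]$ and satisfy $\tau^{-1}\int_0^\tau (f^{(s)})^2\le R^2$. This class was introduced, in connection with laser vibrometry, by Fromont and Lévy-Leduc (2006). We refer to their paper as [FL] and use the numbering of its preprint version.

Write $\|f\|_n^2=n^{-1}\sum_jf^2(j/n)$, and fix $\alpha\in]0,1[$ and $\delta\in]0,1-\alpha[$. As in Baraud (2002), a test $\Phi$ is judged on a class $\mathcal S$ by its uniform separation rate

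$$\rho(\Phi,\mathcal S)=\inf\Big\{\rho>0,\ \sup_{f\in\mathcal S,\ \|f\|_n\ge\rho}\mathbb P_f(\Phi=0)<\delta\Big\}.$$

The minimax separation rate $\tilde\rho(\mathcal S)$ is the infimum of this quantity over all level $\alpha$ tests, $\sigma$ being known.

Our first aim is to evaluate $\tilde\rho(\mathcal S(s,R,\tau_1))$. Without periodicity, the rate $n^{-2s/(4s+1)}$ is due to Ingster (1982) and the exact constant to Ermakov (1990), both in the white noise model. For a known period $k/n$, Theorem 1 of [FL] gives a lower bound, which they match for a range of radii. For an unknown period, their Proposition 3 shows that $\tilde\rho^2$ is at most of order

$$R^{\frac2{4s+1}}\tau_1^{\frac{2s}{4s+1}}\left(\frac{\sigma^2\sqrt{\log n}}n\right)^{\frac{4s}{4s+1}},\tag{2}$$

again for a range of radii. They leave the optimality of the factor $\log n$ open.

We prove matching non-asymptotic bounds for all $R$, $\sigma$ and $\tau_1\in[4/n,1]$. When $R$ and $\sigma$ are fixed and $n\tau_1^{2s}\ge(\log n)^{2s+1}$, they show that the correct order is (2) with $\tau_1^{-1}\wedge\log n$ in place of $\log n$. The logarithm is then unavoidable if at least $\log n$ cycles are observed. With fewer cycles, the rate is the same as without any periodicity assumption. Under the asymptotic conditions of Theorem 2, we also find the exact constant on both sides of this transition.

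The closest lower bounds that we know concern a smooth signal hidden in a few of many independent channels. Rates for that problem are given by Ingster and Lepski (2003) and by Kotekal and Gao (2023). Gayraud and Ingster (2012) give exact constants when the number of channels is not too large. Candidate periods resemble channels, but they are not independent: their harmonics overlap, coincide at rational frequency ratios, and are folded by the sampling. The main work below is to control this dependence, which also causes the transition. Sums of sinusoids with unknown frequencies, without harmonic structure or smoothness constraint, are considered by Juditsky and Nemirovski (2015) and by Cai, Eldar and Li (2016).

Our second aim is adaptation. In the absence of periodicity, an unknown smoothness costs an iterated logarithm (Spokoiny (1996)). The adaptive test of [FL] is built on the multiple Fisher tests of Baraud, Huet and Laurent (2003), and its guarantee is (2). We combine weighted cumulated periodograms, of the kind used for period estimation by Golubev (1988) and Castillo (2007). Under the conditions of Theorem 2 and above the transition, the resulting test attains the exact constant without knowing $s$, $R$, $\tau_1$ or $\sigma$.

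Section 2 contains the minimax results, Section 3 the adaptive test, and Section 4 the proofs.

## 2 Minimax separation rates when the period is unknown

In this section $\sigma$ is known. We write $\mathcal S=\mathcal S(s,R,\tau_1)$ and set

$$N=\frac1{\tau_1},\qquad A=\frac{nR^2}{\sigma^2}\Big(\frac{\tau_1}{2\pi}\Big)^{2s},\qquad H=1+\log N+\frac{2}{4s+1}\log(1+A).$$

Here $N$ is the least number of observed cycles and $A$ is a signal to noise ratio. The quantity $H$ will play the role of the logarithm of the number of frequencies to be examined. Let

$$\Psi=1+\min\Big\{A,\ \sqrt n,\ \log N+A^{\frac1{4s+1}}(N\wedge H)^{\frac{2s}{4s+1}}\Big\}.$$

### 2.1 Lower bound

**Theorem 1.** *There is a constant $c(s,\alpha,\delta)>0$ such that, for all $n\ge4$, $\tau_1\in[4/n,1]$, $R>0$ and $\sigma>0$,*

$$\tilde\rho^2(\mathcal S)\ge c(s,\alpha,\delta)\,\frac{\sigma^2}n\,\Psi .$$

Some margin between $\tau_1$ and $2/n$ is needed, since the period is known when $\tau_1=2/n$.

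### 2.2 Upper bound

Let $\mathcal S_k(s,R)$ be the class defined as above, but with the known period $\tau=k/n$.

**Proposition 1.** *(i) There is a constant $C(s,\alpha,\delta)$ such that, for all the parameters of Theorem 1,*

$$\tilde\rho^2(\mathcal S)\le C(s,\alpha,\delta)\,\frac{\sigma^2}n\,\Psi.$$

*(ii) Let $k\le n/2$ be a positive integer and compute $A$ with $\tau_1=k/n$. For all $R$ and $\sigma$, $n\tilde\rho^2(\mathcal S_k(s,R))/\sigma^2$ lies between two positive multiples, depending only on $(s,\alpha,\delta)$, of $1+(A^{1/(4s+1)}\wedge\sqrt k)$.*

Comments:

1. Fix $R$ and $\sigma$, so that $H\asymp\log n$, and suppose that $n\tau_1^{2s}\ge(\log n)^{2s+1}$. Then $\Psi\asymp A^{1/(4s+1)}(N\wedge\log n)^{2s/(4s+1)}$. Hence (2) has the minimax order if and only if $N$ is at least of order $\log n$.
2. The product $AN^{2s}$ does not depend on $\tau_1$. For fixed $R,\sigma$ and $N=O(\log n)$, an unknown period therefore brings no gain in rate. By (ii), a known period gains a factor $N^{2s/(4s+1)}$ on $\tilde\rho^2$.
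3. Part (ii) removes the remainder $R^2k/n^{2s}$ from Proposition 1 of [FL], and with it the restriction on $R$.

### 2.3 Exact constants

Let $\psi(v)=v-\log(1+v)$. Let $\psi^*(w)=-w-\log(1-w)$ for $0\le w<1$, and $\psi^*(w)=+\infty$ for $w\ge1$. For $A,h>0$, define

$$\mathcal E(A,h)=\sup\Big\{2\sum_{l\ge1}v_l\ :\ 2\sum_{l\ge1}l^{2s}v_l\le A,\ \ \sum_{l\ge1}\psi(v_l)\le h\Big\},\qquad d(A,h)=\Big(\frac A{\mathcal E(A,h)}\Big)^{\frac1{2s}},\tag{3}$$

where $(v_l)$ ranges over the finitely supported nonnegative sequences. One may think of $d(A,h)$ as the number of relevant harmonics.

Let $F$ be the standard Gaussian distribution function, $z_\alpha=F^{-1}(1-\alpha)$, and $z=z_\alpha+z_\delta>0$. In asymptotic statements, $s,\alpha,\delta$ are fixed while $R,\sigma,\tau_1$ may depend on $n$.

**Theorem 2.** *Let $h=H\wedge(z^2N/2)$. Assume that $N\to\infty$, $A\to\infty$ and $d(A,h)=o(n\tau_1)$. Then*

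$$\tilde\rho^2(\mathcal S)=(1+o(1))\,\frac{\sigma^2}n\,\mathcal E(A,h).$$

The next lemma describes $\mathcal E$. Set

$$c_s=(4s+1)^{\frac{2s+1}{4s+1}}\Big(\frac4{2s+1}\Big)^{\frac{2s}{4s+1}}.$$

**Lemma 1.** *(i) $\mathcal E$ is nondecreasing in each argument, $\mathcal E(A,h)\le A$, and $\mathcal E(tA,th)\le t\mathcal E(A,h)$ for $t\ge1$. Moreover,*

$$\mathcal E(A,h)=\inf_{\mu\ge0,\ \zeta>0}\Big\{\mu A+2\zeta\Big(h+\sum_{l\ge1}\psi^*(w_l)\Big)\Big\},\qquad w_l=\frac{(1-\mu l^{2s})_+}\zeta.\tag{4}$$

*(ii) If $A,h\ge1$, then $A^{1/(4s+1)}\le\mathcal E\le ChA^{1/(4s+1)}$ and $\mathcal E\le C(h+\sqrt{hd})$, where $C$ is an absolute constant.*

*(iii) If $h\ge1$ and $A/h^{2s+1}\to\infty$, then $\mathcal E\sim c_sA^{1/(4s+1)}h^{2s/(4s+1)}$.*

*(iv) If $h\to\infty$ and $A/h^{2s+1}\to0$, then $\mathcal E\sim A\wedge2h$.*

**Corollary 1.** *Let $R$ and $\sigma$ be fixed, $\tau_1\to0$ and $n\tau_1^{2s}\to\infty$. If $n\tau_1^{2s}/(\log n)^{2s+1}\to\infty$, then*

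$$\tilde\rho^2(\mathcal S)\sim c_sR^{\frac2{4s+1}}\left(\frac{\sigma^4}{2\pi n^2}\min\Big\{\frac{\tau_1\log(n^2/\tau_1)}{4s+1},\ \frac{z^2}2\Big\}\right)^{\frac{2s}{4s+1}}.$$

*If $n\tau_1^{2s}/(\log n)^{2s+1}\to0$, then $\tilde\rho^2(\mathcal S)\sim\min\{R^2(\tau_1/2\pi)^{2s},\ \sigma^2\log n/(sn)\}$.*

Proof: By Lemma 1(ii), $d\le A^{2/(4s+1)}$. Since $A=O(n\tau_1)$ and $A\to\infty$, Theorem 2 applies. We have $H\sim\log(n^2/\tau_1)/(4s+1)$, and in the second case $h=H\sim\log n/(2s)$. Parts (iii) and (iv) of Lemma 1 give the result. ∎

Comments:

Condition (15) of [FL], under which (2) was proved, implies $A\to\infty$ and $d\le(n\tau_1)^{1/2}$. Theorem 2 therefore covers this whole range as soon as $\tau_1\to0$. When $N$ is bounded, or when $d$ is not $o(n\tau_1)$, we obtain the rate but not the constant.

## 3 An adaptive testing procedure with unknown variance

Write $e(x)=\exp(2\pi\mathrm ix)$. For real $\xi$, let $I_Y(\xi)=n^{-1}|\sum_jY_je(-j\xi/n)|^2$ be the periodogram, and let $\hat\sigma^2=n^{-1}\sum_jY_j^2$.

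To each $m=(s,i,j,k)$ in $\{1,\dots,n\}^4$ we attach the following objects, where $\mathcal E$ and $d$ are computed with the smoothness $s$ appearing in $m$:

- $A_m=\exp(\sqrt j)$, $H_m=1+i\log2+\frac2{4s+1}\log(1+A_m)$ and $D_m=\lceil k\,d(A_m,H_m)\rceil$;
- the weights $(w_l)$ of a pair $(\mu,\zeta)$ at which the expression minimized in (4), for $(A_m,H_m)$, is at most $(1+1/k)\mathcal E(A_m,H_m)$;
- the set $\mathcal G_m$ of multiples of $1/(kD_m)$ lying in $[2^i,2^{i+2}]$;
- the level $\alpha_m=\alpha/(4sijk)^2$.

We add an index $0$, with $\alpha_0=\alpha/2$, and define

$$T_0=\frac{I_Y(0)}{\hat\sigma^2},\qquad T_m=\max_{\xi\in\mathcal G_m}\frac1{\hat\sigma^2}\sum_{l=1}^{D_m}w_lI_Y(l\xi).$$

The null distributions of these statistics do not depend on $\sigma$. Let $q_m$ be the $(1-\alpha_m)$ quantile of $T_m$ under $\mathbb P_0$. The test $\Phi^*_\alpha$ rejects when $T_m>q_m$ for at least one index, $0$ included.

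**Theorem 3.** *The test $\Phi_\alpha^*$ has level $\alpha$ for all $n$ and $\sigma$. If $N\to\infty$, $A\to\infty$ and $d(A,H)=o(n\tau_1)$, then for every fixed $\varrho>1$,*

$$\inf\Big\{\mathbb P_f(\Phi^*_\alpha=1)\ :\ f\in\mathcal S,\ \|f\|_n^2\ge\varrho\,\frac{\sigma^2}n\,\mathcal E(A,H)\Big\}\longrightarrow1.$$

*If in addition $H\le z^2N/2$ for large $n$, then $\rho(\Phi^*_\alpha,\mathcal S)\sim\tilde\rho(\mathcal S)$.*

Comments:

In this last regime, ignoring $s,R,\tau_1$ and $\sigma$ costs nothing to first order. The search over $m$ adds only $O(\log H)$ to the cost $H$ of the search over frequencies. We do not claim that $\Phi_\alpha^*$ is optimal when $H>z^2N/2$.

## 4 Proofs

By scaling we take $\sigma=1$. Set $K=n\tau_1=n/N$ and $\mathcal R=n\tilde\rho^2(\mathcal S)$. We write $|\cdot|$ for the Euclidean norm and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Let

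$$\theta=(f(j/n))_{j\le n},\qquad u_\xi=n^{-1/2}(e(j\xi/n))_{j\le n}.$$

Every $f\in\mathcal S$ has a period in $]\tau_1/2,\tau_1]$, obtained by taking a multiple. Hence $f(x)=g(\nu x)$ with $\nu\in[N,2N]$ and $g(x)=n^{-1/2}\sum_{l\in\mathbb Z}\gamma_le(lx)$, where $\gamma_{-l}=\bar\gamma_l$. Parseval's identity gives

$$\theta=\sum_l\gamma_lu_{l\nu},\qquad\sum_l|l|^{2s}|\gamma_l|^2\le A.\tag{5}$$

Conversely, let $\eta\le1$. Since $2N\le n/2$, a trigonometric polynomial of this form belongs to $\mathcal S$ as soon as

$$\nu\in[N,(1+\eta)N]\quad\text{and}\quad\sum_l|l|^{2s}|\gamma_l|^2\le(1+\eta)^{-2s}A.\tag{6}$$

We use the large sieve in the two-sided form given by the Hilbert inequality of Montgomery and Vaughan (1974). If the points $x_r$ are $\Delta$-separated modulo 1 and $j$ runs over $L$ consecutive integers, then

$$\Big|\sum_j\Big|\sum_ra_re(jx_r)\Big|^2-L\sum_r|a_r|^2\Big|\le\Delta^{-1}\sum_r|a_r|^2.$$

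By duality, $\sum_r|\sum_jb_je(jx_r)|^2\le(L+\Delta^{-1})\sum_j|b_j|^2$. In particular:

**(G)** If $l$ runs over at most $n/\xi$ consecutive integers, the Gram matrix of the vectors $u_{l\xi}$ has its spectrum in $[1-1/\xi,1+1/\xi]$.

We also use the following fact of linear algebra. If $P$ is diagonal and nonnegative, the ordered nonzero eigenvalues of $UPU^*$ are at most $\|U^*U\|$ times those of $P$.

### 4.1 Proof of Lemma 1

(i) The first claims follow from (3) and from $\psi(v/t)\le\psi(v)/t$. A convex program with finite value and a strictly feasible point has no duality gap (Luenberger (1969), Chapter 8). Here $v=0$ is strictly feasible, so

$$\mathcal E=\inf_{\mu,\zeta\ge0}\Big\{\mu A+2\zeta h+2\sum_l\sup_{v\ge0}\big((1-\mu l^{2s})v-\zeta\psi(v)\big)\Big\}.$$

Increasing $\zeta$ by $t$ increases this expression by at most $2th$, so we may require $\zeta>0$. The supremum is then $\zeta\psi^*(w_l)$.

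(ii) The sequence equal to $A^{1/(4s+1)}/(2D)$ for $l\le D=\lfloor A^{2/(4s+1)}\rfloor$, and to zero afterwards, is feasible because $\psi(v)\le v^2/2$. This gives the lower bound.

Next, $\psi(v)\ge\frac12\log^2(1+v)$, that is, $v\le\psi(v)+\sqrt{2\psi(v)}$. Hence for every integer $D\ge1$,

$$\mathcal E\le AD^{-2s}+2h+2\sqrt{2hD}.\tag{7}$$

The two upper bounds follow with $D=\lceil A^{2/(4s+1)}\rceil$ and with $D=\lceil2d\rceil$. For the latter choice, $AD^{-2s}\le\mathcal E/4$.

(iii) We use the profile $p(t)=(1-t^{2s})_+$, familiar from Ermakov (1990). Set

$$E=c_sA^{\frac1{4s+1}}h^{\frac{2s}{4s+1}},\qquad W=\Big(\frac{(4s+1)A}E\Big)^{\frac1{2s}},\qquad\lambda=\frac{(2s+1)E}{4sW},\tag{8}$$

and $p_l=p(l/W)$. The assumption gives $W\to\infty$ and $\lambda\to0$. We have $\int p=4s/(2s+1)$, $\int t^{2s}p=\int p/(4s+1)$ and $\int p^2=4s\int p/(4s+1)$. Riemann sums over $l\in\mathbb Z$ therefore yield

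$$\lambda\sum p_l\sim E,\qquad\lambda\sum|l|^{2s}p_l\sim A,\qquad\frac{\lambda^2}4\sum p_l^2\sim h.\tag{9}$$

Thus $v_l=(1-o(1))\lambda p_l$ is feasible, and $\mathcal E\ge(1-o(1))E$. Conversely, $AW^{-2s}=E/(4s+1)$ and $4h/\lambda=4sE/(4s+1)$. Taking $\mu=W^{-2s}$ and $\zeta=1/\lambda$ in (4) gives $\mathcal E\le AW^{-2s}+(4+o(1))h/\lambda\sim E$.

(iv) For the lower bound, take $v_1=(A/2)\wedge h$ and no other term. For the upper bound, use $\mathcal E\le A$ and (7), with $D=o(h)$ chosen so that $AD^{-2s}=o(h)$. ∎

By (ii), when $A\ge1$, $1\le h\le H$ and $H\to\infty$,

$$\log\big(N\,d(A,h)\big)=H+O(\log H).\tag{10}$$

### 4.2 Proof of Theorem 1

We first prove three lemmas, which also serve for Theorem 2. Limits are taken along a sequence of problems.

**• A bound for mixtures**

Draw $\nu$ from a distribution $\pi$, and then $f$ from a prior depending on $\nu$. Let $P_\nu$ be the law of $Y$ given $\nu$, $L_\nu=dP_\nu/d\mathbb P_0$ and $\bar P=\int P_\nu\,d\pi$. The following is a version of the truncated second moment method (see Ingster and Suslina (2003)).

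**Lemma 2.** *Let $u\ge0$ be fixed. Suppose that there are numbers $t$ and sets $\mathcal B$ of pairs $(\nu,\nu')$ such that*

$$\sup_\nu P_\nu(L_\nu>e^t)\to0,\qquad e^t\,\pi^{\otimes2}(\mathcal B)\to0,\qquad\sup_{(\nu,\nu')\notin\mathcal B}\mathbb E_0L_\nu L_{\nu'}\le e^{u^2}+o(1).$$

*Let $\Phi$ be any sequence of level $\alpha$ tests.*

*(i) If $u=0$, then $\limsup\bar P(\Phi=1)\le\alpha$.*

*(ii) Let $u_1\in[0,u]$. Suppose that a statistic $T$ tends in law to $\mathcal N(0,1)$ under $\mathbb P_0$, and that $\liminf\bar P(T>x)\ge F(u_1-x)$ for all $x$. Then*

$$\limsup\bar P(\Phi=1)\le F(u_1-z_\alpha)+\big(e^{u^2}-e^{u_1^2}\big)^{1/2}.$$

Proof: Let $\tilde L=\int L_\nu\mathbb 1_{\{L_\nu\le e^t\}}d\pi$. Then $\mathbb E_0|d\bar P/d\mathbb P_0-\tilde L|\to0$. The product of two truncated ratios has expectation at most $e^t$, so $\mathbb E_0\tilde L^2\le e^{u^2}+o(1)$. For $u=0$ this gives $\mathbb E_0(\tilde L-1)^2\to0$, which proves (i).

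For (ii), let $\ell(x)=\exp(u_1x-u_1^2/2)$, $\ell_a=\ell\wedge a$ and $Z\sim\mathcal N(0,1)$. Since $\ell_a$ is bounded, continuous and nondecreasing,

$$\limsup\mathbb E_0(\tilde L-\ell_a(T))^2\le e^{u^2}-2\mathbb E\ell_a(Z+u_1)+\mathbb E\ell_a^2(Z).$$

The right side tends to $e^{u^2}-e^{u_1^2}$ as $a\to\infty$. Also $\Phi\ell_a(T)\le\ell(z_\alpha)\Phi+(\ell_a(T)-\ell(z_\alpha))_+$, whence

$$\limsup\mathbb E_0\Phi\ell_a(T)\le\alpha\ell(z_\alpha)+\mathbb E(\ell(Z)-\ell(z_\alpha))_+=F(u_1-z_\alpha).$$

The Cauchy-Schwarz inequality ends the proof. ∎

If the bound of Lemma 2 is smaller than $1-\delta$, and if the prior probability of $\{f\in\mathcal S,\ |\theta|^2\ge x_n\}$ tends to 1, then $\mathcal R\ge x_n$ eventually.

**• Signals with few harmonics**

**Lemma 3.** *Fix $\eta\in]0,1/10]$. Let $N\to\infty$ and $D\le N^\eta$, and let $v_1,\dots,v_D\ge0$ satisfy*

$$\sum\psi(v_l)\le(1-7\eta)\log N,\qquad2(1+\eta)^{2s+1}\sum l^{2s}v_l\le A.$$

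*Then eventually $\mathcal R\ge2(1-\eta)\sum v_l$.*

Proof: We first select frequencies. The integers of $[N,(1+\eta)N]$ are distinct modulo $n$, and a congruence $l\nu\equiv x\pmod n$ has at most $l$ solutions among them. Discard the at most $4D^2$ integers such that $l\nu\equiv0$ for some $1\le l\le2D$. Then select integers one at a time. After selecting $\nu'$, discard the at most $2D^3$ integers $\nu$ such that $l\nu\equiv l'\nu'$ for some $1\le l,|l'|\le D$. We obtain

$$M\ge\frac{\eta N-1-4D^2}{2D^3}\ge c(\eta)N^{1-3\eta}$$

frequencies for which all the residues $l\nu$, $1\le|l|\le D$, are distinct. The corresponding vectors $u_{l\nu}$ are orthonormal. Let $\pi$ be uniform on these frequencies.

Put $w_l=v_l/(1+v_l)$. Let $\chi_1,\dots,\chi_D$ be independent standard complex Gaussian variables, so that $|\chi_l|^2$ is exponential with mean 1. Let $\Omega$ be the event that $\sum a_l|\chi_l|^2$ lies between $(1-\eta)\sum a_l$ and $(1+\eta)\sum a_l$ for each of the three sequences $a_l=v_l$, $a_l=l^{2s}v_l$ and $a_l=w_lv_l$.

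We claim that $\mathbb P(\Omega)\ge c(\eta)>0$. Normalize the three sequences to have sum 1. At most $72/\eta^2$ indices carry a weight above $\eta^2/24$ in one of them. With probability bounded below, $\big||\chi_l|^2-1\big|\le\eta/2$ at all these indices. Independently, by Chebyshev's inequality, the three centered sums over the other indices are all at most $\eta/2$ in absolute value with probability at least $1/2$. This proves the claim.

Our prior sets $\gamma_l=\sqrt{v_l}\chi_l$ for $1\le l\le D$, conditionally on $\Omega$, with $\gamma_0=0$ and no other harmonic. By (6), it is supported on $\{f\in\mathcal S,\ |\theta|^2\ge2(1-\eta)\sum v_l\}$. The $L_\nu$ are independent under $\mathbb P_0$, so $\mathbb E_0L_\nu L_{\nu'}=1$ for $\nu\ne\nu'$. Comparison with the unconditioned prior gives

$$\log L_\nu\le-\log\mathbb P(\Omega)+\sum_l\big(w_lI_Y(l\nu)-\log(1+v_l)\big).$$

Note that $w_l^2\le w_lv_l\le2\psi(v_l)$. Given any signal in the support of the prior, the last sum has mean

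$$\sum_l\big(w_l(1+|\gamma_l|^2)-\log(1+v_l)\big)\le(1+2\eta)\sum_l\psi(v_l)\le(1-5\eta)\log N$$

and variance $\sum w_l^2(1+2|\gamma_l|^2)=O(\log N)$. Lemma 2(i) applies with $t=(1-4\eta)\log N$ and $\mathcal B=\{\nu=\nu'\}$. ∎

**• Signals with many harmonics**

Let $W\ge1$, $\lambda>0$, $p_l=p(l/W)$ and $\kappa=\lambda^2\sum_{l\in\mathbb Z}p_l^2/4$. Take independent centered Gaussian coefficients $(\gamma_l)_{l\ge0}$ with $\mathbb E|\gamma_l|^2=\lambda p_l$, real for $l=0$ and circular complex for $l\ge1$. Then

$$P_\nu=\mathcal N(0,I+\Gamma_\nu),\qquad\Gamma_\nu=\lambda\sum_lp_lu_{l\nu}u_{l\nu}^*.$$

Suppose that $W\to\infty$, $\lambda\to0$, and that the Gram matrices of $(u_{l\nu})_{|l|<W}$ have norm at most $g_0\le2$ for the frequencies under consideration. Then $\|\Gamma_\nu\|\le2\lambda$ and $\operatorname{tr}\Gamma_\nu^2\le4g_0^2\kappa$. The following facts hold uniformly in these frequencies.

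**(P1)** $|\theta|^2=(1+o_P(1))\lambda\sum p_l$ and $\sum|l|^{2s}|\gamma_l|^2=(1+o_P(1))\lambda\sum|l|^{2s}p_l$. Indeed, for both quadratic forms, the variance divided by the squared mean is $O(1/W)$.

**(P2)** Under $P_\nu$, $\log L_\nu$ has mean $\frac12\operatorname{tr}\psi(\Gamma_\nu)\le g_0^2\kappa$ and variance $\frac12\operatorname{tr}\Gamma_\nu^2\le8\kappa$.

**(P3)** $\mathbb E_0L_\nu L_{\nu'}=\det(I-\Gamma_\nu\Gamma_{\nu'})^{-1/2}\le\exp\{(\frac12+o(1))\operatorname{tr}\Gamma_\nu\Gamma_{\nu'}\}$, since the eigenvalues of $\Gamma_\nu\Gamma_{\nu'}$ lie in $[0,4\lambda^2]$.

The dependence between two frequencies is controlled by the next lemma. Its term $1/N$ is the source of the transition.

**Lemma 4.** *Let $\nu,\nu'$ be independent and uniform on $[N,(1+\eta)N]$, with $0<\eta\le1$. There are a function $X=X(\nu,\nu')\ge0$ and a constant $C=C(s,\eta)$ such that*

$$\frac12\operatorname{tr}\Gamma_\nu\Gamma_{\nu'}\le2\kappa\Big(\frac1N+\frac{3W}n\Big)+C\kappa X,$$

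*and:*

*(i) $\mathbb EX\le C/W$;*

*(ii) if $W\le K$ and $1\le Q\le NW$, then $\mathbb P\big(X>C(Q^{-1}+W^{-1})\big)\le CQ^2/(NW)$.*

Proof: Put $\omega=\nu/n$ and $\omega'=\nu'/n$, both in $[1/K,2/K]$. With $r(x)=(\lambda/n)\sum_lp_le(lx)$, we have

$$\operatorname{tr}\Gamma_\nu\Gamma_{\nu'}=\sum_{|m|<n}(n-|m|)\,r(m\omega)\,r(m\omega').$$

The points $m\omega$, $|m|<K/8$, are $1/K$-separated modulo 1, and so are the points $m\omega'$. By the Cauchy-Schwarz inequality and the large sieve, these lags contribute at most

$$n(K+3W)(\lambda/n)^2\sum p_l^2=4\kappa(1/N+3W/n).$$

Since $p'$ has bounded variation, the second differences of $(p_l)$ have $l_1$-norm at most $C/W$. Two summations by parts, together with the trivial bound, give

$$|r(x)|\le C\frac{\lambda W}nb(x),\qquad b(x)=(1+W\langle x\rangle)^{-2}.$$

As $\lambda^2W\le C\kappa$, the other lags contribute at most $C\kappa X$, where

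$$X=\frac Wn\sum_{K/8\le m<n}b(m\omega)b(m\omega').$$

For $m\ge K/8$, the variable $m\omega$ is uniform on an interval of length at least $\eta/8$. Its density modulo 1 is thus bounded by $1+8/\eta$, and $\mathbb Eb(m\omega)\le C/W$. This proves (i).

We turn to (ii). The sum of $b$ over a set which is $\Delta$-separated modulo 1 is at most $2+2/(W\Delta)$. It is at most $2/(W\Delta)$ if the set is also at distance at least $\Delta$ from $\mathbb Z$.

Let $\vartheta=\nu'/\nu\in[1/2,2]$. Group the lags $m$ according to the integer $k\in[0,3N]$ nearest to $m\omega$. Each group splits into a bounded number of runs of diameter at most $K/4$. On a run, both $(m\omega)$ and $(m\omega')$ are $1/K$-separated. So the sum of $b(m\omega)+b(m\omega')$ over a group is at most $CK/W$.

In group $k$ we have $\langle k\vartheta\rangle\le\langle m\omega'\rangle+2\langle m\omega\rangle$, and therefore

$$b(m\omega)b(m\omega')\le9\,b(k\vartheta)\,\big(b(m\omega)+b(m\omega')\big).$$

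In group $0$ we have $b(m\omega)\le64/W^2$. Consequently,

$$X\le\frac CN\Big(\frac1{W^2}+\sum_{1\le k\le3N}b(k\vartheta)\Big).\tag{11}$$

Given $\nu$, each $q\vartheta$ with $q\in\mathbb N^*$ has density at most $1+2/\eta$ modulo 1. Outside an event of probability at most $CQ^2/(NW)$, we thus have $\langle q\vartheta\rangle>Q/(NW)$ for all $1\le q\le Q$. Assume that this is the case. Dirichlet's theorem provides coprime integers $a,q$ with $1\le q\le NW/Q$ and $|q\vartheta-a|\le Q/(NW)$. Necessarily $q>Q$.

We conclude by the block argument used for Weyl sums (see Vaughan (1997), Chapter 2). Since $|\vartheta-a/q|\le q^{-2}$, we have $\langle k\vartheta\rangle\ge1/(2q)$ for $1\le k\le q/2$. Cut the sum in (11) into blocks of $\lfloor q/2\rfloor$ consecutive integers. The first block contributes at most $4q/W$. There are at most $9N/q$ further blocks, and each contributes at most $2+4q/W$. Hence

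$$\sum_{1\le k\le3N}b(k\vartheta)\le C\Big(\frac qW+\frac Nq+\frac NW\Big)\le CN\Big(\frac1Q+\frac1W\Big).\qquad∎$$

**• End of the proof of Theorem 1**

Constant functions belong to $\mathcal S$, so the Neyman-Pearson lemma gives $\mathcal R\ge z^2$. If the theorem fails, there is a sequence of problems along which $\mathcal R/\Psi\to0$. Put $E=\sqrt{\mathcal R\Psi}$. Then $E\to\infty$, $E=o(\Psi)$ and $\mathcal R=o(E)$. We reach a contradiction by showing that $\mathcal R\ge cE$ along a subsequence, for some $c>0$.

Take $\eta=1/10$. After extraction, either $E=o(A\wedge\log N)$, or

$$E=o(A),\qquad E^2=o(n),\qquad E^{4s+1}=o\big(A(N\wedge H)^{2s}\big).\tag{12}$$

In the first case, Lemma 3 with $D=1$ and $v_1=E$ suffices.

Assume (12), and let $W_1=n\wedge(A/E)^{1/(2s)}$, which tends to infinity. We claim that

$$E^2/W_1=o\big(N\wedge\log(NW_1)\big).$$

This is clear if $W_1=n$. Otherwise (12) gives $E^2/W_1=o(N\wedge H)$. Then $A=EW_1^{2s}\le(NW_1)^{2s+1}$ eventually, so $H=O(\log(NW_1))$, and the claim follows.

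Dividing $W_1$ by a sequence which tends to infinity slowly enough, we obtain integers $W\to\infty$ such that

$$W=o(n),\qquad EW^{2s}=o(A),\qquad E^2/W=o\big(N\wedge\log(NW)\big).$$

If $W\le N^\eta$ along a subsequence, apply Lemma 3 with $D=W$ and $v_l=E/W$. This is possible because $\sum\psi(v_l)\le E^2/(2W)=o(\log N)$.

Otherwise, use the Gaussian prior with $\lambda=E/W$. Now $\kappa\asymp E^2/W=o(N\wedge\log W)$, and in particular $\lambda\to0$. Let $\pi$ be the uniform distribution on $[N,(1+\eta)N]$, conditioned on

$$\langle l\nu/n\rangle\ge1/n\quad\text{for all }1\le l\le2W.$$

This inequality always holds for $l<K/8$. For each other $l$, it fails with probability $O(1/n)$, by the density bound in the proof of Lemma 4. The conditioning event thus has probability $1-o(1)$. On it, the large sieve allows us to take $g_0=2$.

Let $t=\frac14\log W$ and $\mathcal B=\{X>W^{-1/2}\}$. The first condition of Lemma 2 follows from (P2). The second follows from Lemma 4(i), which gives $\pi^{\otimes2}(\mathcal B)=O(W^{-1/2})$. Outside $\mathcal B$,

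$$\operatorname{tr}\Gamma_\nu\Gamma_{\nu'}=O\big(\kappa/N+E^2/n+\kappa W^{-1/2}\big)=o(1),$$

so the third holds with $u=0$ by (P3). Finally, (P1) and (6) show that $f\in\mathcal S$ and $|\theta|^2\ge E$ with prior probability tending to 1. Hence $\mathcal R\ge E$ eventually. ∎

### 4.3 Proof of Proposition 1

Laurent and Massart (2000) show that each of the events $\{\chi^2_D\ge D+2\sqrt{Dx}+2x\}$ and $\{\chi_D^2\le D-2\sqrt{Dx}\}$ has probability at most $e^{-x}$. Given $M$ subspaces $V_1,\dots,V_M$ of $\mathbb R^n$ with dimension at most $D$, perform the $\chi^2$ test of level $\alpha/M$ on each of them. By the first bound and Chebyshev's inequality, one of these tests rejects with probability at least $1-\delta/2$ whenever

$$|\theta|^2\ge\min_i\operatorname{dist}^2(\theta,V_i)+C(\alpha,\delta)\big(\sqrt{D\log(eM)}+\log(eM)\big).\tag{13}$$

To avoid any loss due to aliasing, we adapt the subspaces to the sampling points, in the manner of Birman and Solomyak (1967).

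**Lemma 5.** *For all $x_1,\dots,x_n\in[0,1]$ and $D\in\mathbb N^*$, there is a subspace $V$ of dimension at most $2sD$ such that, for every $g\in\mathcal C^s([0,1])$,*

$$\operatorname{dist}^2\big((g(x_j))_j,V\big)\le2nD^{-2s}\int_0^1(g^{(s)})^2.$$

Proof: If $D>n$, take $V=\mathbb R^n$. Otherwise cut $[0,1]$ into $D$ equal intervals. Within each of them, sort the points and split them into consecutive groups of $\lceil n/D\rceil$ points, the last group being possibly smaller. This gives at most $2D$ groups of at most $2n/D$ points. Their convex hulls $J$ have disjoint interiors and length at most $1/D$.

Let $V$ consist of the vectors which, on each group, are a polynomial in $x_j$ of degree less than $s$. On a group, the squared Taylor remainder is at most $D^{1-2s}\int_J(g^{(s)})^2$. It remains to sum over the points. ∎

We now apply (13) four times.

(a) With $V=\mathbb R^n$, we get $\mathcal R\le C\sqrt n$.

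(b) By (5), $|\theta-\gamma_0u_0|^2\le(\sum_{l\ne0}|\gamma_l|)^2\le4A$. The space of constant vectors thus gives $\mathcal R\le C(1+A)$. We may assume from now on that $A\ge1$.

(c) Apply Lemma 5 to $f$ itself, with $x_j=j/n$. We have

$$n\int_0^1(f^{(s)})^2\le\frac{\lceil\nu\rceil}\nu\,nR^2\le\Big(1+\frac1N\Big)(2\pi N)^{2s}A.\tag{14}$$

The choice $D=\lceil(AN^{2s})^{2/(4s+1)}\rceil$ gives $\mathcal R\le C(AN^{2s})^{1/(4s+1)}$.

(d) Take a grid of at most $NA+2$ points in $[N,2N]$ with mesh at most $1/A$. Let $\xi$ be the grid point nearest to $\nu$. For $|x-y|\le1$ we have $|g(x)-g(y)|^2\le|x-y|\int_0^1g'^2$, and $n\int_0^1g'^2\le4\pi^2A$ by (5). So $\theta$ is within distance $2\pi$ of $(g(j\xi/n))_j$.

For each grid point $\xi$, use the subspace of Lemma 5 attached to the fractional parts of the numbers $j\xi/n$. Since $n\int_0^1(g^{(s)})^2\le(2\pi)^{2s}A$, we obtain $\mathcal R\le C(AD^{-2s}+\sqrt{DH}+H)$. With $D=\lceil(A^2/H)^{1/(4s+1)}\rceil$ and $H\le C(\log N+A^{1/(4s+1)})$, this becomes

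$$\mathcal R\le C\big(\log N+A^{\frac1{4s+1}}H^{\frac{2s}{4s+1}}\big).$$

These four bounds prove (i).

For the upper bound in (ii), use (b) if $A\le1$. Otherwise use either the space of $k$-periodic vectors, or the single subspace of Lemma 5 attached to the fractional parts of $j/k$, with $D=\lceil A^{2/(4s+1)}\rceil$.

For the lower bound, Corollary 1 of [FL] states that $n\tilde\rho^2(\mathcal S_k(s,R))\ge c(s,\alpha,\delta)(A^{1/(4s+1)}\wedge\sqrt k\wedge A)$ for $k_0\le k\le n/2$, where $k_0$ is an absolute constant. If $A\le1$ or $k<k_0$, the bound $z^2$ given by constant signals is enough. ∎

### 4.4 Proof of Theorem 2

Below the transition, the optimal test makes no search over frequencies.

**Lemma 6.** *Let $h\ge1$ be any sequence such that $A/h^{2s+1}\to\infty$, and define $E,W,\lambda$ by (8). Assume that $N\to\infty$, $W=o(K)$ and $\sqrt{2h/N}\to u<\infty$. Then some statistic $T$ tends in law to $\mathcal N(0,1)$ under $\mathbb P_0$ and satisfies, for all $\varrho\ge1/3$ and $x\in\mathbb R$,*

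$$\liminf\ \inf_{f\in\mathcal S,\ |\theta|^2\ge\varrho E}\mathbb P_f(T>x)\ge F\Big(\frac{(4s+1)\varrho-1}{4s}\,u-x\Big).$$

Proof: Let $\nabla^s:\mathbb R^n\to\mathbb R^{n-s}$ be the difference operator of order $s$. Each coordinate of $n^s\nabla^s\theta$ is an average of $f^{(s)}$ against a B-spline density, and these densities sum to at most $n$. Jensen's inequality and (14) give

$$|\nabla^s\theta|^2\le(1+1/N)(2\pi N/n)^{2s}A.$$

Let $a_1\le\dots\le a_n$ be the eigenvalues of $(\nabla^s)^T\nabla^s$. Its circulant analogue is obtained by adding a nonnegative matrix of rank at most $s$, and has ordered eigenvalues $(2\sin(\pi\lfloor i/2\rfloor/n))^{2s}$. By interlacing, $a_i\ge(2\sin(\pi i'/(2n)))^{2s}$, where $i'=(i-s-1)_+$.

Put $w_i=p(i'/(2NW))$. Since $NW=o(n)$, we have $a_i\ge(1-o(1))(2\pi NW/n)^{2s}(1-w_i)$ uniformly in $i$. Denote by $\tilde\theta_i$ and $\tilde Y_i$ the coordinates of $\theta$ and $Y$ in an orthonormal eigenbasis. For $|\theta|^2\ge\varrho E$, it follows that

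$$\sum w_i\tilde\theta_i^2\ge|\theta|^2-(1+o(1))AW^{-2s}\ge\Big(\frac{(4s+1)\varrho-1}{4s}-o(1)\Big)\frac{4h}\lambda.$$

By (9), $V:=2\sum w_i^2\sim2N\sum p_l^2\sim8Nh/\lambda^2$, and $V\to\infty$.

Let $T=V^{-1/2}\sum w_i(\tilde Y_i^2-1)$. It is the sum of three terms. The pure noise term tends to $\mathcal N(0,1)$ by Lyapunov's theorem. The deterministic term is $\Theta=V^{-1/2}\sum w_i\tilde\theta_i^2$. The cross term is centered with variance at most $4\Theta/\sqrt V$, so it is $o_P(1+\Theta)$. Since $4h/(\lambda\sqrt V)\to u$, the lemma follows. ∎

From now on $h=H\wedge(z^2N/2)$, $\mathcal E=\mathcal E(A,h)$ and $d=d(A,h)$. It is enough to argue along subsequences.

**• Upper bound**

If $h=H$, we use the power statement of Theorem 3, whose proof does not rely on Theorem 2.

If $h=z^2N/2\le H$, then $N=O(\log A)$, so $A/h^{2s+1}\to\infty$. Hence $E\sim\mathcal E$ and $W\asymp d=o(K)$, and Lemma 6 applies with $u=z$. Reject when $T$ exceeds its null $(1-\alpha)$ quantile, which tends to $z_\alpha$. For every $\varrho>1$, the limiting power exceeds $F(z-z_\alpha)=1-\delta$. Thus $\limsup\mathcal R/\mathcal E\le1$.

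**• Lower bound**

Fix $\eta_0\in]0,1[$. Choose $\eta>0$ so small that $\beta=8s\eta$ satisfies $\beta\le\eta_0/3$ and

$$\sup_{0\le u\le z\sqrt{1-\eta_0}}\Big\{F(u-z_\alpha)+\big(e^{u^2}-e^{(1-3\beta)^2u^2}\big)^{1/2}\Big\}<1-\delta.\tag{15}$$

*First case: $d\le N^{\eta/2}$.* By (10), $h\le(1+\eta)\log N$ eventually. Take a feasible sequence in (3) with value at least $(1-\eta)\mathcal E$. Delete its terms beyond $D=\lceil d/\eta\rceil\le N^\eta$, which costs at most $AD^{-2s}\le\eta\mathcal E$. Multiply the remaining terms by $1-\beta$.

Since $(1-\beta)(1+\eta)\le1-7\eta$ and $(1-\beta)(1+\eta)^{2s+1}\le1$, Lemma 3 applies. It gives

$$\mathcal R\ge(1-\eta)(1-\beta)(1-2\eta)\mathcal E\ge(1-\eta_0)\mathcal E.$$

*Second case: $d>N^{\eta/2}$.* Now $H=O(\log d)$ by (10), and $A\ge d^{2s}$, so $A/h^{2s+1}\to\infty$. Define $E,W,\lambda$ by (8), with $h'=(1-\eta_0)h$ in place of $h$. Then

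$$E\ge(1-\eta_0-o(1))\mathcal E,\qquad W\asymp d=o(K),\qquad\log(NW)\sim H.$$

After extraction, $\sqrt{2h'/N}\to u\le z\sqrt{1-\eta_0}$.

Use the Gaussian prior with parameters $W$ and $(1-\beta)\lambda$, and let $\pi$ be uniform on $[N,(1+\eta)N]$. By (G), we may take $g_0=1+1/N$. By (9), $\kappa\sim(1-\beta)^2h'$. As $1-\beta<(1+\eta)^{-2s}$, (P1), (6) and (9) show that $f\in\mathcal S$ and $|\theta|^2\ge(1-2\beta)E$ with probability tending to 1.

Let $t=(1-3\eta)\log(NW)$ and $Q=(NW)^\eta$, and let $\mathcal B$ be the exceptional event of Lemma 4(ii). Since $\kappa\le(1-8\eta+o(1))\log(NW)$, (P2) gives the first condition of Lemma 2. The second holds because $e^t\pi^{\otimes2}(\mathcal B)=O((NW)^{-\eta})$. Outside $\mathcal B$, since $\kappa=O(\log W)$,

$$\frac12\operatorname{tr}\Gamma_\nu\Gamma_{\nu'}\le\frac{2\kappa}N\Big(1+\frac{3W}K\Big)+C\kappa\Big(\frac1Q+\frac1W\Big)\le u^2+o(1).$$

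The third condition then follows from (P3).

Lemma 6, applied with $h'$ and $\varrho=1-2\beta$, supplies the statistic required in Lemma 2(ii) for $u_1=(1-3\beta)u$. By (15), $\mathcal R\ge(1-2\beta)E$ eventually.

In both cases $\liminf\mathcal R/\mathcal E\ge(1-\eta_0)^2$, and $\eta_0$ is arbitrary. ∎

### 4.5 Proof of Theorem 3

The level is at most $\alpha/2+\alpha(\pi^2/6)^4/16\le\alpha$. The last assertion of the theorem follows from the power statement and Theorem 2, so only the power statement needs a proof.

Fix a large integer $k$ and put $\eta=1/k$. Consider the index $m=(s,\lfloor\log_2N\rfloor,\lceil\log^2A\rceil,k)$. Then $A\le A_m\sim A$ and $H_m\sim H$. By Lemma 1(i), $\mathcal E_m:=\mathcal E(A_m,H_m)\sim\mathcal E(A,H)$, and so $D:=D_m=o(K)$. From (10) and Lemma 1(ii) we get

$$H=O(\log n),\qquad\mathcal E_m=o(n),\qquad\log|\mathcal G_m|\sim H,\qquad x:=\log(2/\alpha_m)=O(\log H).$$

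In particular, $m\in\{1,\dots,n\}^4$ for large $n$. Also, (G) applies to $(u_{l\xi})_{|l|\le D}$ for all $\xi\in[N/2,4N]$.

Take any sequence of signals $f\in\mathcal S$ such that $S:=|\theta|^2\ge(1+C_1\eta)\mathcal E_m$, where $C_1$ is a large absolute constant. Since $k$ is arbitrarily large, it suffices to show that the test rejects with probability tending to 1. Below, $C$ denotes absolute constants which do not depend on $C_1$.

**• Approximation on the grid**

Let $\theta_D=\sum_{|l|\le D}\gamma_lu_{l\nu}$ and $\gamma=(\gamma_l)_{|l|\le D}$. Applying (G) to blocks of $D$ harmonics, and then the Cauchy-Schwarz inequality, we find

$$|\theta-\theta_D|\le2\sqrt2\sum_{t\ge1}(tD)^{-s}\Big(\sum_{tD<l\le(t+1)D}l^{2s}|\gamma_l|^2\Big)^{1/2}\le3D^{-s}\sqrt A\le3\eta\sqrt S.$$

By (G) again, $\big||\gamma|^2-S\big|\le C\eta S$ for large $n$.

The derivative of $\xi\mapsto\sum_{|l|\le D}\gamma_lu_{l\xi}$ has norm at most $2\sqrt2\pi D|\gamma|$. Choose $\xi\in\mathcal G_m$ with $|\xi-\nu|\le\eta/D$. Then $|\theta-\sum_{|l|\le D}\gamma_lu_{l\xi}|\le C\eta\sqrt S$. A last use of (G) shows that $y=(u_{l\xi}^*\theta)_{|l|\le D}$ satisfies $|y-\gamma|\le C\eta\sqrt S$.

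Note that

$$\hat\sigma^2=1+O_P\big(n^{-1/2}+S/n\big).\tag{16}$$

If $|y_0|^2\ge\eta S$, then $T_0\to\infty$ in probability, because $S\wedge n\to\infty$. Since $\mathbb E_0T_0=1$, we have $q_0\le2/\alpha$, and the test rejects with probability tending to 1.

We may therefore assume that $|\gamma_0|^2\le C\eta S$. The numbers $\zeta w_l=(1-\mu l^{2s})_+$ lie in $[0,1]$, so

$$2\zeta\sum_{l=1}^Dw_l|y_l|^2\ge\sum_{1\le|l|\le D}(1-\mu|l|^{2s})|\gamma_l|^2-C\eta S\ge(1-C\eta)S-\mu A_m.\tag{17}$$

**• The critical value**

Set

$$\Sigma=(1-\eta)\sum_{l=1}^Dw_l,\qquad\Lambda=H_m+\sum_{l=1}^D\psi^*(w_l),\qquad\Upsilon=S/\zeta.$$

By the choice of $(\mu,\zeta)$,

$$2\zeta\Lambda\le(1+\eta)\mathcal E_m-\mu A_m.\tag{18}$$

Hence $H_m\le\Lambda\le\Upsilon$, so that $\Upsilon\to\infty$. Since $\psi^*(w)\ge w^2/2$, we also have

$$\sum_{l=1}^Dw_l^2\le2\Upsilon,\qquad\Sigma\le\sqrt{2D\Upsilon},\qquad\zeta(\Sigma+\Lambda)\le D+\mathcal E_m=o(n).\tag{19}$$

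For $\xi'\in\mathcal G_m$, write $U(\xi')=(1-\eta)\sum_{l=1}^Dw_lI_Y(l\xi')=Y^TBY$, with $B$ real and symmetric. Then $\operatorname{tr}B=\Sigma$. By (G), for large $n$, the ordered nonzero eigenvalues of $2B$ are at most $w_1,w_1,\dots,w_D,w_D$. Therefore

$$\log\mathbb E_0e^{U(\xi')-\Sigma}=\frac12\operatorname{tr}\psi^*(2B)\le\sum_{l=1}^D\psi^*(w_l).$$

A union bound over $\mathcal G_m$, together with $\mathbb P_0(\hat\sigma^2\le1-2\sqrt{x/n})\le e^{-x}$, gives

$$(1-\eta)q_m\le\frac{\Sigma+\sum_{l\le D}\psi^*(w_l)+\log|\mathcal G_m|+x}{1-2\sqrt{x/n}}=\frac{\Sigma+(1+o(1))\Lambda}{1-2\sqrt{x/n}}.$$

By (19) and $x\le\Upsilon$, we have $(\Sigma+\Lambda)(\sqrt{x/n}+S/n)=o(\Upsilon)$. In view of (16), under $\mathbb P_f$,

$$(1-\eta)\hat\sigma^2q_m\le\Sigma+\Lambda+o_P(\Upsilon).\tag{20}$$

**• The power**

Under $\mathbb P_f$, the variable $U(\xi)$ has mean $\Sigma+(1-\eta)\sum_{l=1}^Dw_l|y_l|^2$. Its variance is

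$$2\operatorname{tr}B^2+4|B\theta|^2\le\sum_{l=1}^Dw_l^2+2\theta^TB\theta=O(\Upsilon).$$

Since $(1-\eta)\hat\sigma^2T_m\ge U(\xi)$, inequalities (17), (18) and (20) yield

$$(1-\eta)\hat\sigma^2(T_m-q_m)\ge\frac{(1-C\eta)S-(1+\eta)\mathcal E_m}{2\zeta}-o_P(\Upsilon).$$

For $C_1$ large enough, and then for all large $k$, the right side is at least $(\eta/2-o_P(1))\Upsilon$. It is positive with probability tending to 1. ∎
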